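# The exact order of complexity of strongly monotone variational inclusions with a general $H$-monotone operator in $\ell_p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inclusion $0\in A(u)+M(u)$ in the infinite-dimensional space $\ell_p$, $2<p<\infty$. Here $A$ is monotone and $\alpha$-Lipschitz continuous, $M$ is maximal monotone and $\beta$-strongly monotone, and the solution lies in the unit ball. Put $\kappa=\alpha/\beta$. We construct one general $H$-monotone operator $M$ with the following property. For all large $\kappa$ and all $\varepsilon\le 1/9$, every deterministic or randomized method needs, in the worst case, at least $c\kappa^{p/2}\log(1/\varepsilon)$ evaluations of $A$ to find the solution within $\varepsilon$, even if it knows $M$ completely. The constant $c>0$ depends only on $p$. An algorithm based on proximal mappings attains this order for every $M$. By contrast, $O(\kappa\log(\kappa/\varepsilon))$ evaluations suffice when $M$ is a subdifferential.

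*Keywords:* General $H$-monotone; Proximal mapping; Lower complexity bound; Uniformly smooth Banach space

## 1. Introduction

Variational inclusions provide a common form for variational inequalities, complementarity problems and composite minimization. They are usually solved by combining evaluations of a single-valued mapping $A$ with proximal steps for a set-valued mapping $M$. A basic question is how many evaluations are needed, and how much a good choice of proximal mapping can save.

Ding and Xia [1] studied proximal mappings of subdifferentials in Banach spaces, and Fang and Huang [2] introduced $H$-monotone operators in Hilbert spaces. Xia and Huang [3] then defined the proximal mapping $(H+\lambda M)^{-1}$ for a monotone operator $M:B\to2^{B^*}$ which need not be a subdifferential. For $A$ $\alpha$-Lipschitz continuous and $M$ $\beta$-strongly monotone, they obtained a linearly convergent algorithm in a class of spaces containing $\ell_p$, $2\le p<\infty$. For the inclusion $0\in A(u)+M(u)$, their hypotheses require $\kappa=\alpha/\beta<1$. If $A$ is also monotone, a unique solution exists for every $\kappa$. We ask at what cost their result extends to this range.

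In Hilbert spaces the answer is of order $\kappa\log(1/\varepsilon)$; see [4,5]. Related splitting methods in Banach spaces are studied in [6,7]. When $M$ is a subdifferential, the geometry of the space causes no essential loss, because $M$ can serve as its own kernel. Diakonikolas and Guzmán [8] obtained the dependence $\sqrt\kappa$ in any norm when $A$ is also a gradient, and the technique of Cohen, Sidford and Tian [9] gives the dependence $\kappa$ for monotone $A$. These arguments use a potential for $M$, so they do not cover the operators admitted in [3]. Lower bounds for smooth convex minimization in $\ell_p$ appear in [8,10]. For the present problem we know of no published lower bound above the Hilbert space order.

In this paper we show that in $\ell_p$, $2<p<\infty$, the worst-case number of evaluations is of exact order
$$\kappa^{p/2}\log(1/\varepsilon)$$
for $\kappa\ge\kappa_0(p)$, $\varepsilon\le1/9$ and solutions in the unit ball. The lower bound holds for one fixed operator $M$, which is known to the method. It therefore applies to every choice of $H$ and $\lambda$, including adaptive choices. Thus the passage from subdifferentials to general $H$-monotone operators raises the exponent of $\kappa$ from at most $1$ to $p/2$.

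We work in the oracle model of Nemirovsky and Yudin [11]. Revealing one hidden coordinate per evaluation is a standard device [10,12], and shift operators are known to give hard instances in Hilbert spaces [13]. The new ingredients are the two operators in Definitions 3.1 and 3.2. The upper bound is an adaptation of known techniques.

## 2. Preliminaries

Let $B$ be a real reflexive Banach space with dual $B^*$ and pairing $\langle\cdot,\cdot\rangle$. Given $A:B\to B^*$ and $M:B\to2^{B^*}$, we consider the problem of finding $u^*\in B$ such that
$$0\in A(u^*)+M(u^*).\tag{2.1}$$
Two comments relate (2.1) to [3].

(1) Problem (2.1) is the case $g=I$ of the inclusion $0\in A(u)+M(g(u))$ in [3]. A lower bound for (2.1) is therefore also one for that problem.

(2) For a $k$-strongly accretive $g$, condition (3.3) of [3] implies $\alpha<\beta k$. For $g=kI$ this becomes $\kappa<1$ after rescaling. Some further assumption is needed when $\kappa\ge1$, since (2.1) has no solution for $B=\mathbb R$, $M(u)=u$ and $A(u)=1-u$. We assume that $A$ is monotone.

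**Definition 2.1.** An operator $M:B\to2^{B^*}$ is

(i) monotone if $\langle f-f',x-x'\rangle\ge0$ whenever $f\in Mx$ and $f'\in Mx'$;

(ii) $\beta$-strongly monotone, where $\beta>0$, if this pairing is always at least $\beta\|x-x'\|^2$;

(iii) maximal monotone if it is monotone and has no proper monotone extension;

(iv) general $H$-monotone [3], where $H:B\to B^*$, if it is monotone and $(H+\lambda M)(B)=B^*$ for all $\lambda>0$.

In case (iv), if $H$ is strictly monotone, the proximal mapping $R_M^H=(H+\lambda M)^{-1}$ is single-valued [3].

The following facts are classical; see [14, Chapter 32] and [3, Remark 3.1].

**Proposition 2.1.** *Let $M:B\to2^{B^*}$ be maximal monotone, and let $S:B\to B^*$ be monotone and continuous. Then*

(i) *$S$ is maximal monotone;*

(ii) *if $S$ is coercive and bounded on bounded sets, then $M$ is general $S$-monotone;*

(iii) *if $S+M$ is strongly monotone, then it has exactly one zero.*

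**Definition 2.2.** Let $M$ be maximal monotone and $\beta$-strongly monotone. Denote by $\mathcal A(M,\alpha)$ the class of monotone $\alpha$-Lipschitz mappings $A$ for which the solution of (2.1) satisfies $\|u^*\|\le1$.

A *method with $n$ evaluations* consists of a probability space $(\Omega,\mathbb P)$ and measurable mappings $S_1,\dots,S_{n+1}$. It generates
$$u_k=S_k(\omega,Au_1,\dots,Au_{k-1})\in B,\qquad k=1,\dots,n+1,$$
and returns $u_{n+1}$. The mappings $S_k$ may depend on $M$, $\alpha$ and $n$ in any way, but not on $A$.

We write $\mathcal N(M,\alpha,\varepsilon)$ for the least $n$ such that some method satisfies $\mathbb P(\|u_{n+1}-u^*\|\le\varepsilon)\ge1/2$ for every $A\in\mathcal A(M,\alpha)$.

In particular, all proximal mappings of $M$ are available free of charge. The next result is known in substance [4,9]. We include a proof because $\varphi$ need not be differentiable.

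**Proposition 2.2.** *Let $M=\partial\varphi$ be $\beta$-strongly monotone, where $\varphi$ is proper, convex and lower semi-continuous. Then $\mathcal N(M,\alpha,\varepsilon)=O(\kappa\log(\kappa/\varepsilon))$ for $\kappa=\alpha/\beta\ge1$ and $\varepsilon\le1/2$.*

**Proof.** The function $\varphi$ is $\beta$-strongly convex [15, Section 3.5]. Put $\lambda=1/(2\kappa)$, $\rho=1/(1+\lambda)$ and $w_0=-A(0)$. With $x_{-1}=x_0$, define
$$x_k=M^{-1}w_k,\qquad d_k=Ax_k-Ax_{k-1},\qquad w_{k+1}=\rho(w_k-\lambda Ax_k-\lambda\rho d_k).$$
Let $D_k=\varphi(u^*)-\varphi(x_k)-\langle w_k,u^*-x_k\rangle$ and $s_k=\|x_k-x_{k-1}\|$. Pairing the identity
$$\lambda(w_{k+1}+Ax_{k+1})=w_k-w_{k+1}+\lambda(d_{k+1}-\rho d_k)$$
with $x_{k+1}-u^*$ gives
$$\lambda D_{k+1}\le D_k-D_{k+1}-\tfrac\beta2s_{k+1}^2+\lambda\langle d_{k+1},x_{k+1}-u^*\rangle-\lambda\rho\langle d_k,x_k-u^*\rangle+\tfrac{\beta\rho}2s_ks_{k+1}.$$
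Hence $U_k=D_k-\lambda\rho\langle d_k,x_k-u^*\rangle+\beta\rho s_k^2/4$ satisfies $U_{k+1}\le\rho U_k$. Also $U_k\ge\beta\|x_k-u^*\|^2/4$ and $U_0\le\langle w_0+Au^*,x_0-u^*\rangle\le\alpha^2/\beta$. Thus $\|x_k-u^*\|\le2\kappa\rho^{k/2}$. □

From now on,
$$2<p<\infty,\qquad q=\frac p{p-1},\qquad\theta=1-\frac2p=\frac{2-q}q.$$
Define $c_k$ and $r_k$ by
$$(1-\zeta)^\theta=1-\sum_{k\ge1}c_k\zeta^k,\qquad(1-\zeta)^{-\theta}=\sum_{k\ge0}r_k\zeta^k.\tag{2.2}$$
By the binomial formula and Stirling's formula, there is $c=c(p)>0$ such that
$$\sum_{k\ge1}c_k=1,\qquad c_k\ge ck^{-1-\theta},\qquad r_{k-1}\ge r_k\ge ck^{-2/p}\quad(k\ge1).\tag{2.3}$$

## 3. Main results

Let $V$ be the set of nonempty finite sequences of positive integers, ordered by extension. Its $n$th level consists of the sequences of length $n$. We take $B=\ell_p(V)$, which is isometric to $\ell_p$. Then $B^*=\ell_q(V)$, and we denote the unit vectors by $e_v$. We first construct the operator $M$.

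**Definition 3.1.** For finitely supported $x:V\to\mathbb R$, let
$$(P_kx)(v)=\Big(\sum_{v'}x(v')^2\Big)^{1/2},\qquad M_0x=x-\sum_{k\ge1}c_kP_kx,$$
where $v'$ runs over the extensions of $v$ by exactly $k$ terms. Let $M_p$ be the operator whose graph is the closure of the graph of $M_0$ in $B\times B^*$.

**Theorem 3.1.** *The operator $M_p$ is maximal monotone and $\beta_p$-strongly monotone, where $\beta_p=2^{-p-2}c$.*

**Proof.** Let $x,x'$ be finitely supported. Let $a_n$ be the $\ell_2$-norm of $x-x'$ on level $n$, and put $a_n=0$ for $n\le0$. Then $\|a\|_p\ge\|x-x'\|_p$.

Pointwise we have $|P_kx-P_kx'|\le P_k(x-x')$, and the right side has $\ell_2$-norm $a_{n+k}$ on level $n$. The Cauchy–Schwarz inequality on each level gives
$$\langle M_0x-M_0x',x-x'\rangle\ge\sum_{k\ge1}c_k\sum_{n\in\mathbb Z}(a_n^2-a_na_{n+k})=\frac12\sum_{n\in\mathbb Z}D_n,$$
where $D_n=\sum_kc_k(a_n-a_{n+k})^2$.

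We estimate this sum by an averaging argument for fractional Sobolev inequalities, usually attributed to Brezis. By homogeneity in $a$, assume $\|a\|_p=1$. If $a_n>0$, take $m=\lceil(2/a_n)^p\rceil\le2(2/a_n)^p$. By (2.3) and Hölder's inequality,
$$a_n^2\le\frac2m\sum_{k=1}^m(a_n-a_{n+k})^2+\frac2m\sum_{k=1}^ma_{n+k}^2\le\frac{2m^\theta}cD_n+2m^{-2/p}.$$
Here $2m^{-2/p}\le a_n^2/2$ and $m^\theta\le2(2/a_n)^{p-2}$. Hence $D_n\ge2^{-p-1}ca_n^p$. Summing over $n$, we obtain
$$\langle M_0x-M_0x',x-x'\rangle\ge\beta_p\|x-x'\|_p^2.\tag{3.1}$$

Next, let $f$ be supported in a finite set $U\subset V$ which contains all nonempty initial segments of its elements. Put $x=0$ outside $U$. Define $x(v)=f(v)+\sum_kc_k(P_kx)(v)$ on $U$ recursively, starting from the deepest level. Then $M_0x=f$.

Thus $M_0$ is a bijection of the finitely supported functions. By (3.1), its inverse extends to a $1/\beta_p$-Lipschitz monotone mapping $T:B^*\to B$, and $M_p=T^{-1}$. By Proposition 2.1(i), $T$ is maximal monotone, and so is $M_p$. Inequality (3.1) passes to the closure. □

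**Remark 3.1.** The modulus of smoothness of $\ell_p$ is at most $(p-1)t^2/2$, and its normalized duality mapping $J$ is strictly monotone and Lipschitz continuous. By Proposition 2.1(ii), $M_p$ is general $J$-monotone. Hence $B$, $H=J$ and $M=M_p$ satisfy the assumptions placed on them in [3, Theorem 3.4].

The mapping $A$ will be obtained by inverting a mapping $F$ on $\mathbb R_+^L$. We need $F$ to be strongly monotone in the $\ell_q$-norm, uniformly in $L$, and to give priority to earlier coordinates. We also need its consecutive components to increase only slightly at a prescribed point $z$. The weights $W_j$ below supply the uniformity in $L$, and they all equal $1$ at $z$.

**Definition 3.2.** Let $z_1\ge\dots\ge z_L>0$, and put
$$K=\frac{82}{(q-1)\theta},\qquad\nu=\frac1{60K},$$
$$\Phi_j(s)=(q-1)\int_0^s\big(t^{q-2}+|t-z_j|^{q-2}\big)\,dt,\qquad\Psi_j(s)=\int_0^s\Phi_j(t)\,dt.$$
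For $y\in\mathbb R_+^L$ and $\delta\in\mathbb R^L$, write $Y_j=\sum_{i\ge j}y_i$ and $h_j=\sum_{i\ge j}\delta_i$, with $Y_{L+1}=h_{L+1}=0$. If $Y_j>0$, let
$$t_j=\frac{y_j}{Y_j},\qquad d_j=\frac{\min\{y_j,|y_j-z_j|\}}{Y_j},\qquad\tau_j=d_j^q,$$
$$\xi_j=\big(Y_j^{2-q}\Phi_j(y_j)-3y_j\big)\delta_j-(2-q)Y_j^{1-q}\Psi_j(y_j)h_j,$$
$$\chi_j=\sum_{i\ge j}y_ih_i+\frac1{Y_j}\sum_{i\ge j}(Y_i^2-Y_{i+1}^2)h_i.$$
If $Y_j=0$, let $\tau_j=\xi_j=\chi_j=0$. Put $W_j=\prod_{l<j}(1+\nu\tau_l)$. Define $F:\mathbb R_+^L\to\mathbb R^L$ by the following expression, which is linear in $\delta$:
$$\langle F(y),\delta\rangle=\frac1\nu\sum_{i=1}^Ly_ih_i+\sum_{j=1}^LW_j(K\xi_j+\tau_j\chi_j).\tag{3.2}$$

**Theorem 3.2.** *The mapping $F$ is continuous, and the following conclusions hold.*

(i) *$\langle F(y)-F(y'),y-y'\rangle\ge\frac\nu4\|y-y'\|_q^2$ for all $y,y'\in\mathbb R_+^L$.*

(ii) *If $2\le l\le L$ and $y_l=\dots=y_L=0$, then $F_l(y)\ge F_{l-1}(y)$.*

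(iii) *$F_l(z)-F_{l-1}(z)\le z_{l-1}/\nu$ for $2\le l\le L$.*

**Proof.** We have $(q-1)\int_0^s|t-z_j|^{q-2}dt\le2(s/2)^{q-1}$. Therefore
$$s^{q-1}\le\Phi_j(s)\le3s^{q-1},\qquad\frac{s^q}q\le\Psi_j(s)\le\frac{3s^q}q,\qquad\Phi_j(z_j)=2z_j^{q-1}.\tag{3.3}$$
Also $0\le\tau_j\le d_j\le t_j\le1$ and $1\le W_j\le2^L$. For fixed $\delta$, the term $W_j(K\xi_j+\tau_j\chi_j)$ is continuous where $Y_j>0$, and it is $O(Y_j)$. So $F$ is continuous.

To prove (ii) and (iii), take $\delta_l=1$, $\delta_{l-1}=-1$ and all other $\delta_j=0$. Then $h_l=1$ and all other $h_j=0$.

In case (ii), every term of (3.2) vanishes except possibly $KW_{l-1}\xi_{l-1}$. Since $Y_{l-1}=y_{l-1}$, (3.3) gives
$$\xi_{l-1}=3y_{l-1}-y_{l-1}^{2-q}\Phi_{l-1}(y_{l-1})\ge0.$$

At $y=z$, all $\tau_j=0$ and all $W_j=1$, and $Y_j^{2-q}z_j^{q-1}$ is nonincreasing in $j$. Hence
$$F_l(z)-F_{l-1}(z)\le z_l/\nu+3K(z_{l-1}-z_l)\le z_{l-1}/\nu.$$

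It remains to prove (i). By continuity it suffices to consider segments $y+s\delta$ in the open orthant with all $\delta_j\ne0$. Outside finitely many values of $s$, we have $y_j+s\delta_j\notin\{z_j/2,z_j\}$ for all $j$. There every quantity above is differentiable in $s$, and $d_j>0$. Denoting the derivative by a dot, we must show that
$$\langle\dot F,\delta\rangle\ge\frac\nu4\|\delta\|_q^2.\tag{3.4}$$
Define nonnegative numbers $G_j$, $\sigma_j$ and $E_j$ by
$$G_j^2=d_j^{q-2}\delta_j^2+t_j^qh_j^2,\qquad\sigma_j^2=\frac1{Y_j}\sum_{i\ge j}y_ih_i^2,\qquad E_j^2=G_j^2+\frac{\tau_j\sigma_j^2}{12}.$$

(1) We first estimate $f_j=K\xi_j+\tau_j\chi_j$ and its derivative. The mixed terms in $\dot\xi_j$ cancel, so
$$\begin{aligned}\dot\xi_j&=Y_j^{2-q}\Phi_j'(y_j)\delta_j^2+(2-q)(q-1)Y_j^{-q}\Psi_j(y_j)h_j^2-3\delta_j^2\\&\ge(q-1)\theta G_j^2-3\delta_j^2.\end{aligned}\tag{3.5}$$
Since $\delta_i=h_i-h_{i+1}$, we have the identities
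$$\sum_{i\ge j}\delta_ih_i=\frac12h_j^2+\frac12\sum_{i\ge j}\delta_i^2,\tag{3.6}$$
$$2(Y_ih_i-Y_{i+1}h_{i+1})h_i=Y_{i+1}\delta_i^2+y_ih_i^2+\big(Y_ih_i^2-Y_{i+1}h_{i+1}^2\big).$$
Moreover, $Y_i^2-Y_{i+1}^2\le2Y_jy_i$ for $i\ge j$, and $\sum_{i\ge j}y_i|h_i|\le Y_j\sigma_j$. It follows that $|\chi_j|\le3Y_j\sigma_j$ and
$$\dot\chi_j\ge\frac12\sum_{i\ge j}\delta_i^2+\frac32h_j^2+\sigma_j^2-2|h_j|\sigma_j\ge\frac12\sum_{i\ge j}\delta_i^2+\frac13\sigma_j^2.\tag{3.7}$$
Next, $\dot\tau_j=qd_j^{q-1}(\pm\delta_j-d_jh_j)/Y_j$ and $|\xi_j|\le3Y_j(t_j^{q-1}|\delta_j|+t_j^q|h_j|)$. Since $d_j\le t_j\le1$ and $1<q<2$, these give
$$|\dot\tau_j|\le\frac{3\sqrt{\tau_j}\,G_j}{Y_j},\qquad|\xi_j|\le3\sqrt2\,Y_j\sqrt{t_j}\,G_j.\tag{3.8}$$
In particular,
$$|\dot\tau_j\chi_j|\le9G_j\sqrt{\tau_j}\,\sigma_j\le81G_j^2+\tau_j\sigma_j^2/4.$$
Combining this with (3.5), (3.7) and $K(q-1)\theta=82$, we obtain
$$\dot f_j\ge E_j^2-3K\delta_j^2+\frac{\tau_j}2\sum_{i\ge j}\delta_i^2.\tag{3.9}$$
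By (3.8) and the Cauchy–Schwarz inequality, we also have
$$|f_j|\le(18K^2+108)^{1/2}Y_j\sqrt{t_j}\,E_j\le5KY_j\sqrt{t_j}\,E_j.\tag{3.10}$$

(2) We now estimate the terms that come from differentiating the weights. By (3.8),
$$|\dot W_j|\le3\nu W_j\sum_{l<j}\frac{\sqrt{t_l}\,E_l}{Y_l}.$$
The sequence $W_jY_j$ is nonincreasing, because $(1+\nu\tau_j)(1-t_j)\le1$. Hence $W_jY_j/Y_l\le(W_lW_jY_j/Y_l)^{1/2}$ for $l<j$. Using (3.10) and $15K\nu=1/4$, we get
$$\begin{aligned}\sum_j|\dot W_jf_j|&\le\frac14\sum_{l<j}W_j\frac{Y_j}{Y_l}\sqrt{t_lt_j}\,E_lE_j\\&\le\frac18\sum_{l<j}\Big(\frac{Y_j}{Y_l}\Big)^{1/2}\big(t_jW_lE_l^2+t_lW_jE_j^2\big).\end{aligned}$$
Comparison with integrals gives
$$\sum_{j>l}t_jY_j^{1/2}\le\int_0^{Y_l}s^{-1/2}ds=2Y_l^{1/2},\qquad\sum_{l<j}t_lY_l^{-1/2}\le\int_{Y_j}^\infty s^{-3/2}ds=2Y_j^{-1/2}.$$
Consequently,
$$\sum_j|\dot W_jf_j|\le\frac12\sum_jW_jE_j^2.\tag{3.11}$$

(3) Since $1+\nu\sum_{j\le i}W_j\tau_j=W_{i+1}$, it follows from (3.6), (3.9) and (3.11) that
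$$\langle\dot F,\delta\rangle\ge\frac12\sum_jW_jE_j^2+\sum_i\Big(\frac{W_{i+1}}{2\nu}-3KW_i\Big)\delta_i^2\ge\frac12\sum_jW_jd_j^{q-2}\delta_j^2.$$
By Hölder's inequality with exponents $2/q$ and $2/(2-q)$,
$$\|\delta\|_q^2\le\Big(\sum_j\tau_jW_j^{-1/\theta}\Big)^\theta\sum_jW_jd_j^{q-2}\delta_j^2.$$
Finally,
$$\sum_j\tau_jW_j^{-1/\theta}\le2\sum_j\frac{\tau_j}{W_{j+1}}=\frac2\nu\sum_j\Big(\frac1{W_j}-\frac1{W_{j+1}}\Big)\le\frac2\nu.$$
As $(2/\nu)^\theta\le2/\nu$, this proves (3.4). □

Using Theorem 3.2, we attach a mapping $A$ to each path in $V$.

**Definition 3.3.** Fix integers $n\ge0$ and $N\ge1$, and put $L=n+2N$ and $\gamma=4/(\nu r_N)$. Let $z_i=z_02^{-i/N}$ for $1\le i\le L$, and $z_i=0$ for $i>L$. Set
$$a_i=\gamma\sum_{k\ge0}r_kz_{i+k}\qquad(i\ge1),$$
and choose $z_0>0$ so that $\|a\|_p=1$. Let $F$ correspond to $z=(z_1,\dots,z_L)$, and put $w_i=a_i+F_i(z)$ for $i\le L$.

A *path* of length $k\le L$ is a sequence $b=(b_1,\dots,b_k)$ in which $b_i$ lies on level $i$ and $b_{i+1}$ extends $b_i$. We write $b|j=(b_1,\dots,b_j)$. For $x\in B$, let $y\in\mathbb R_+^k$, extended by zeros, solve
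$$F_i(y)+x(b_i)-w_i\ge0,\qquad y_i\big(F_i(y)+x(b_i)-w_i\big)=0\qquad(1\le i\le k).\tag{3.12}$$
Define
$$A_bx=-\gamma\sum_{i=1}^ky_ie_{b_i}.$$

System (3.12) has exactly one solution. This follows from Theorem 3.2(i) and Proposition 2.1(iii), applied with the normal cone of $\mathbb R_+^k$.

**Theorem 3.3.** *Every $A_b$ is monotone and Lipschitz continuous with constant $C_0N^{2/p}$, where $C_0=16/(c\nu^2)$. If $b$ has length $L$, the following conclusions also hold.*

(i) *The solution of $0\in A_b(u)+M_p(u)$ is $u_b=\sum_{i=1}^La_ie_{b_i}$, and $\|u_b\|=1$.*

(ii) *If $1\le k\le L$ and $|x(b_i)|\le z_L/2$ for all $i\ge k$, then $A_bx=A_{b|k}x$.*

(iii) *$\big(\sum_{i=n+1}^{n+N}a_i^p\big)^{1/p}\ge\frac25\,2^{-n/N}$.*

**Proof.** Let $y,y'$ correspond to $x,x'$. By (3.12) and Theorem 3.2(i),
$$\langle A_bx-A_bx',x-x'\rangle\ge\gamma\langle F(y)-F(y'),y-y'\rangle\ge\frac\nu{4\gamma}\|A_bx-A_bx'\|_q^2.\tag{3.13}$$
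So $A_b$ is monotone, and by (2.3) its Lipschitz constant is at most $4\gamma/\nu\le C_0N^{2/p}$.

(1) For $x=u_b$, system (3.12) is solved by $y=z$. The function $P_ku_b$ equals $a_{i+k}$ at $b_i$ and vanishes off the path. The two series in (2.2) are reciprocal, so
$$M_0u_b=\sum_i\Big(a_i-\sum_kc_ka_{i+k}\Big)e_{b_i}=\gamma\sum_iz_ie_{b_i}=-A_bu_b.$$

(2) Since $r_k$ and $z_i$ are nonincreasing,
$$a_i-a_{i+1}=\gamma\sum_{k\ge0}r_k(z_{i+k}-z_{i+k+1})\ge\gamma r_N(z_i-z_{i+N})\ge2z_i/\nu.$$
Theorem 3.2(iii) now gives $w_i-w_{i+1}\ge z_i/\nu\ge z_L$ for $i<L$. Let $y$ solve (3.12) for $b|k$. For $l>k$, Theorem 3.2(ii) yields
$$F_l(y)+x(b_l)-w_l\ge F_k(y)+\big(x(b_k)-z_L\big)-(w_k-z_L)\ge0.$$
Since $y_l=0$ for $l>k$, the same $y$ solves (3.12) for $b$.

(3) Put $\Gamma=\sum_{k\ge0}r_k2^{-k/N}$. Since $r_{k+N}\le r_k$, the terms with $k<N$ contribute at least $\Gamma/2$. Thus $a_i\le\gamma\Gamma z_i$ for all $i\ge1$, and $a_i\ge\gamma\Gamma z_i/2$ for $i\le n+N$. Also
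$$\sum_{i=n+1}^{n+N}z_i^p\ge2^{-np/N}(1-2^{-p})\sum_{i\ge1}z_i^p.$$
Conclusion (iii) follows, because $\|a\|_p=1$ and $\frac12(1-2^{-p})^{1/p}\ge\sqrt3/4>2/5$. □

We can now prove the lower bound.

**Theorem 3.4.** *Let $2<p<\infty$. There are constants $\kappa_0\ge1$ and $C_1>0$, depending only on $p$, with the following property. Suppose that $\kappa=\alpha/\beta_p\ge\kappa_0$, $n\ge0$ and $0<\eta<1$. Then for every method with $n$ evaluations there is $A\in\mathcal A(M_p,\alpha)$ such that, with probability at least $1-\eta$,*
$$\|u_{n+1}-u^*\|\ge\frac13\exp\big(-C_1n\kappa^{-p/2}\big).\tag{3.14}$$

**Proof.** Take $\kappa_0=\max\{1,C_0/\beta_p\}$ and $N=\lfloor(\alpha/C_0)^{p/2}\rfloor$. Then $N\ge1$ and
$$N\ge\tfrac12(\beta_p\kappa/C_0)^{p/2}.\tag{3.15}$$
By Theorem 3.3, $A_b\in\mathcal A(M_p,\alpha)$ for every path $b$ of length $L=n+2N$. Put
$$\Delta=\min\Big\{\frac{z_L}2,\ \frac{2^{-n/N}}{15N}\Big\}.$$

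We choose a nonrandom path by induction. Suppose that $b_1,\dots,b_{k-1}$ have been chosen. If $k\le n+1$, define the random vector
$$v_k=S_k\big(\omega,A_{b|1}v_1,\dots,A_{b|(k-1)}v_{k-1}\big),$$
which does not depend on $b_k$.

There are infinitely many candidates for $b_k$. For each $\omega$, the coordinates of $v_j(\omega)\in\ell_p(V)$ tend to zero along these candidates. By dominated convergence, we can choose $b_k$ so that
$$\mathbb P\big(|v_j(b_k)|>\Delta\text{ for some }j\le\min\{k,n+1\}\big)\le\eta/L.$$

After $L$ steps we have a path $b$ such that, with probability at least $1-\eta$,
$$|v_j(b_k)|\le\Delta\qquad\text{whenever }j\le n+1\text{ and }j\le k\le L.$$
On this event, Theorem 3.3(ii) gives $A_bv_j=A_{b|j}v_j$ for $j\le n$. By induction on $j$, the method applied to $A=A_b$ generates $u_j=v_j$ for all $j\le n+1$. Restricting to the coordinates $b_{n+1},\dots,b_{n+N}$ and using Theorem 3.3(iii), we obtain
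$$\|u_{n+1}-u_b\|\ge\tfrac25\,2^{-n/N}-N\Delta\ge\tfrac13\,2^{-n/N}.$$
Now (3.14) follows from (3.15). □

To show that the order in (3.14) is attained, we restart the forward-reflected-backward step of Malitsky and Tam [4] with a kernel of power type. For related Banach space steps see [6], and for mirror steps adapted to $\ell_p$ see [16]. Write $(J_px)(v)=|x(v)|^{p-2}x(v)$ and $\mu=2^{2-p}/p$.

**Algorithm 3.1.** Put $m=\lceil(64\kappa)^{p/2}\rceil$ and $\bar u_0=0$. Given $\bar u_j$, let
$$H(x)=J_p(x-\bar u_j),\qquad\lambda=\frac\mu\alpha\Big(\frac{4^{-j}}{16\kappa}\Big)^{(p-2)/2},\qquad x_{-1}=x_0=\bar u_j.$$
Compute
$$x_{k+1}=R_M^H\big[Hx_k-\lambda(2Ax_k-Ax_{k-1})\big],\qquad k=0,\dots,m-1,\tag{3.16}$$
and set $\bar u_{j+1}=(x_1+\dots+x_m)/m$.

The kernel $H$ is strictly monotone, continuous, coercive and bounded on bounded sets, although it is not globally Lipschitz continuous. By Proposition 2.1(ii), the algorithm is well defined for every maximal monotone $M$.

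**Theorem 3.5.** *Let $B=\ell_p$ with $2<p<\infty$. Let $M$ be maximal monotone and $\beta$-strongly monotone, let $A\in\mathcal A(M,\alpha)$, and suppose that $\kappa=\alpha/\beta\ge1$. Then Algorithm 3.1 gives $\|\bar u_j-u^*\|\le2^{-j}$ after $jm$ evaluations of $A$.*

*Consequently, there are $C_2,C_3>0$, depending only on $p$, such that*
$$C_2\,\kappa^{p/2}\log\frac1\varepsilon\le\mathcal N(M_p,\kappa\beta_p,\varepsilon)\le C_3\,\kappa^{p/2}\log\frac1\varepsilon\tag{3.17}$$
*for all $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/9$.*

**Proof.** Assume that $\|\bar u_j-u^*\|\le\rho=2^{-j}$, which holds for $j=0$. Put
$$D(x,x')=\tfrac1p\|x-\bar u_j\|^p-\tfrac1p\|x'-\bar u_j\|^p-\langle Hx',x-x'\rangle.$$
Integrating the scalar inequality $(|s|^{p-2}s-|t|^{p-2}t)(s-t)\ge2^{2-p}|s-t|^p$ gives $D(x,x')\ge\mu\|x-x'\|^p$.

Let $d_k=Ax_k-Ax_{k-1}$. By (3.16),
$$Hx_k-Hx_{k+1}+\lambda(d_{k+1}-d_k)\in\lambda(A+M)(x_{k+1}).$$
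Since $A+M$ is $\beta$-strongly monotone,
$$\lambda\beta\|x_{k+1}-u^*\|^2\le D(u^*,x_k)-D(u^*,x_{k+1})-D(x_{k+1},x_k)+\lambda\langle d_{k+1}-d_k,x_{k+1}-u^*\rangle.$$
Put $s_k=\|x_k-x_{k-1}\|$ for $1\le k\le m$, and $s_{m+1}=\|x_m-u^*\|$. As $d_0=0$,
$$\sum_{k=0}^{m-1}\langle d_{k+1}-d_k,x_{k+1}-u^*\rangle=\langle d_m,x_m-u^*\rangle-\sum_{k=1}^{m-1}\langle d_k,x_{k+1}-x_k\rangle\le\alpha\sum_{k=1}^{m+1}s_k^2.$$
Therefore
$$\lambda\beta\sum_{k=1}^m\|x_k-u^*\|^2\le\frac{\rho^p}p+\sum_{k=1}^{m+1}(\lambda\alpha s_k^2-\mu s_k^p).$$
By the choice of $\lambda$, a term of the last sum is nonpositive when $s_k^2\ge\rho^2/(16\kappa)$. So every term is at most $\lambda\alpha\rho^2/(16\kappa)$. By convexity,
$$\|\bar u_{j+1}-u^*\|^2\le\frac{\rho^p}{p\lambda\beta m}+\frac{\rho^2}8=\Big(\frac{(64\kappa)^{p/2}}{64m}+\frac18\Big)\rho^2\le\frac{\rho^2}4.$$
This proves the first assertion and the upper bound in (3.17).

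Theorem 3.4 with $\eta=1/4$ gives
$$\mathcal N(M_p,\kappa\beta_p,\varepsilon)\ge C_1^{-1}\kappa^{p/2}\log\frac1{3\varepsilon}.$$
The lower bound in (3.17) follows, since $\log\frac1{3\varepsilon}\ge\frac12\log\frac1\varepsilon$ for $\varepsilon\le1/9$. □

**Remark 3.2.** (1) By (3.13), Theorem 3.4 remains true if $A$ is required to satisfy the stronger condition $\langle Ax-Ax',x-x'\rangle\ge\alpha^{-1}\|Ax-Ax'\|^2$.

(2) The proof of Theorem 3.4 is unchanged if each of the $n$ steps evaluates $A$ at any fixed finite number of points. So parallel evaluation does not reduce the order of the number of steps.

(3) The lower bound uses the infinite dimension of $\ell_p$. The hard mapping $A$ depends on the method, $\kappa$, $n$ and $\eta$, whereas $M_p$ depends only on $p$.

## References

[1] X.P. Ding, F.Q. Xia, A new class of completely generalized quasi-variational inclusions in Banach spaces, J. Comput. Appl. Math. 147 (2002) 369–383.

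[2] Y.P. Fang, N.J. Huang, $H$-monotone operator and resolvent operator technique for variational inclusions, Appl. Math. Comput. 145 (2003) 795–803.

[3] F.Q. Xia, N.J. Huang, Variational inclusions with a general $H$-monotone operator in Banach spaces, Comput. Math. Appl. 54 (2007) 24–30.

[4] Y. Malitsky, M.K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020) 1451–1472.

[5] J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, Math. Program. 194 (2022) 901–935.

[6] C. Izuchukwu, S. Reich, Y. Shehu, Convergence of two simple methods for solving monotone inclusion problems in reflexive Banach spaces, arXiv:2206.08240.

[7] C. Huang, J. Peng, Y. Tang, On $\alpha$-monotone operators and their resolvent in Banach spaces, arXiv:2510.12538.

[8] J. Diakonikolas, C. Guzmán, Complementary composite minimization, small gradients in general norms, and applications, arXiv:2101.11041.

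[9] M.B. Cohen, A. Sidford, K. Tian, Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, arXiv:2011.06572.

[10] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[11] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[12] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020) 71–120.

[13] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: Proceedings of the 39th International Conference on Machine Learning, 2022.

[14] E. Zeidler, Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators, Springer, New York, 1990.

[15] C. Zălinescu, Convex Analysis in General Vector Spaces, World Scientific, Singapore, 2002.

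[16] A. Vyas, B. Bullins, Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities, arXiv:2603.13491.
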